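\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\one{{\bf 1}}
\def\ba{{\bf a}}
\def\sC{{\mathscr C}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cV{{\cal V}}
\def\eps{{\epsilon}}
\def\res{{\rm res}}
\def\dist{{\rm dist}}

\title{Sharp Limits of Right-Hand Side Perturbation for Sequential Convex Programming Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential convex programming (SCP) methods of Lu, which include the moving balls method, accumulate at KKT points if Slater's condition holds at the limit. We ask whether this hypothesis can be removed by choosing at random the right-hand side $b$ of a single constraint $g(x)\le b$ in $\R^n$, $n\ge3$. For every $2\le s<n$ and every prescribed positive range of the Lipschitz estimates used by the methods, we construct $g$ of H\"older smoothness $s$ on which they converge to a non-KKT point for \emph{every} $b\in(0,1]$. This occurs for open sets of starting points and of linear perturbations of a strongly convex quadratic objective, although the only KKT point is the global minimizer. The threshold $s=n$ is sharp. For $s>n$, a level-bounded objective and uniformly distributed $b$, the exact SCP method needs more than $k$ iterations to reach a fixed accuracy with probability $O(k^{-(s-n)/(s-2)})$, and we show that this exponent is optimal. The expected number of iterations is finite for real analytic $g$ but can be infinite for $g\in C^\infty$.
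\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the family of nonlinear programs
\begin{equation}\label{P}
\min\{f(x):\ g(x)\le b,\ x\in\R^n\},
\end{equation}
indexed by the right-hand side $b\in\R$. The following assumption is in force throughout.

\begin{assumption}\label{A}
The functions $f,g:\R^n\to\R$ are differentiable, and $L_f>0$ and $L_g>0$ are Lipschitz constants of $\nabla f$ and $\nabla g$.
\end{assumption}

Problem \eqref{P} belongs to the class of structured nonlinear programs for which Lu \cite{Lu} proposed an exact sequential convex programming (SCP) method and a nonmonotone variant. On \eqref{P}, both start from a feasible $x^0$ and take as $x^{k+1}$ a solution of
\begin{equation}\label{sub}
\begin{array}{ll}
\min\limits_y & \nabla f(x^k)^T(y-x^k)+\frac{l_f^k}{2}\|y-x^k\|^2\\[4pt]
\mbox{s.t.} & g(x^k)+\nabla g(x^k)^T(y-x^k)+\frac{l_g^k}{2}\|y-x^k\|^2\le b.
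\end{array}
\end{equation}
The exact method uses $l_f^k=L_f$ and $l_g^k=L_g$, and is then the moving balls method of Auslender et al.\ \cite{AST}. The variant finds $l_f^k$ and $l_g^k$ by backtracking from values in a fixed interval $[L_{\min},L_{\max}]\subset(0,\infty)$.

Lu \cite[Theorems 3.5 and 3.10]{Lu} showed that an accumulation point is a KKT point when the limiting subproblem satisfies Slater's condition. This follows from the Mangasarian--Fromovitz constraint qualification (MFCQ) at that point \cite[Proposition 3.7]{Lu}. Later, Bolte and Pauwels \cite{BP} and Yu et al.\ \cite{YPL} proved convergence of the whole sequence under MFCQ and Kurdyka--{\L}ojasiewicz assumptions. Boob et al.\ \cite{BDL} obtained complexity bounds for a related method. Their bounds involve the size of the multipliers, which is finite under MFCQ but in general unknown.

Such hypotheses are commonly justified by perturbation. Following Spingarn and Rockafellar \cite{SR}, one deduces from Sard's theorem that MFCQ holds at all feasible points for almost every $b$ when $g\in C^n$. For definable constraints, Bolte et al.\ \cite{BHP} showed that only finitely many diagonal perturbations are exceptional, and they applied this to sequential quadratic programming. With less smoothness, Whitney's example \cite{Wh} and its generalizations \cite{Yo,YC} show that MFCQ may fail \emph{somewhere} for every $b$ in an interval. These examples do not say whether an algorithm ever meets the bad points. One might expect that it does not: by Clarke's work on calmness \cite{Cl}, global minimizers have multipliers for almost every $b$ with no extra smoothness.

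We show that the SCP methods can be led to the bad points, and robustly so. Let $n\ge3$, let $s\ge 2$ be the H\"older smoothness of $g$, and fix positive bounds for the estimates $l^k_f,l^k_g$.
\begin{itemize}
\item[(i)] For $s<n$ there is a constraint on which the methods converge to a non-KKT point for every $b\in(0,1]$.
\item[(ii)] For $s\ge n$, the set of such $b$ can have Hausdorff dimension arbitrarily close to $n/s$. For uniformly distributed $b$, the probability that more than $k$ iterations are needed to reach a fixed accuracy can be $\Omega(k^{-(s-n)/(s-2)-\zeta})$, for any $\zeta>0$.
\item[(iii)] The expected number of iterations can be infinite even if $g\in C^\infty$.
\end{itemize}
In these examples $f(x)=\frac12\|x-\bar x\|^2$, the point $\bar x$ is the only KKT point, and $x^0$ and $\bar x$ range over open sets independent of $b$. Thus small random changes of the starting point, the linear term and the right-hand side do not help, even in combination. For the exact method with level-bounded $f$, we also show that the threshold $n$, the dimension $n/s$ and the exponent $(s-n)/(s-2)$ are sharp, and that (iii) is impossible for real analytic $g$.

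Convergence of a feasible method to a nonstationary point, known as jamming, goes back at least to Wolfe \cite{Wo}. Placing scaled copies of a function on its own plateaus is the classical way to create many critical values \cite{Wh,Yo,YC}, and R\'ios-Zertuche \cite{RZ} used a failure of Sard's theorem to obtain pathological subgradient sequences. Our upper bounds rest on theorems of Bates \cite{Ba} and Yomdin \cite{Yo}, and the bounds on the size of the exceptional set are direct consequences of them. To our knowledge, the mechanism that steers the iterates to the critical point belonging to $b$, statements (i)--(iii), and the matching tail bound are new.

Subsection \ref{notation} fixes notation. We construct the constraints in Section \ref{constr}, analyze the SCP methods on them in Section \ref{lower}, and prove the upper bounds in Section \ref{upper}.

\subsection{Notation}\label{notation}

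We write $x=(z,t)\in\R^{n-1}\times\R$. The index $\nu$ runs over the components of $z$, $\one\in\R^{n-1}$ is the vector of ones, and $e_n=(0,1)$. Vector inequalities are componentwise, and $|\cdot|$ applied to a set is Lebesgue measure. For $s=d+\beta$ with $d$ an integer and $0<\beta\le1$, $\sC^s$ is the class of $C^d$ functions whose $d$th derivatives are $\beta$-H\"older on bounded sets. Thus $\sC^n=C^{n-1,1}_{\rm loc}$, and Assumption \ref{A} implies $g\in\sC^2$.

For feasible $x$ and a given sequence of iterates, let
\[
\res(x)=\inf_{\lambda\ge0}\big\{\|\nabla f(x)+\lambda\nabla g(x)\|+\lambda(b-g(x))\big\},\qquad
T_\eps(b)=\inf\{k:\res(x^k)\le\eps\}.
\]
The feasible set of \eqref{sub} is the ball with center $x^k-\nabla g(x^k)/l_g^k$ and radius
\begin{equation}\label{rho}
\rho_k=\left(\frac{\|\nabla g(x^k)\|^2}{(l_g^k)^2}+\frac{2(b-g(x^k))}{l_g^k}\right)^{1/2}.
\end{equation}

\section{A family of self-similar constraints}\label{constr}

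In this section we build the constraint functions. The objective will drive $t$ upward, so $t$ may be thought of as time. The constraint consists of $N$ orthants in the variable $z$, with increasing floor heights, whose corners move one after another. A moving wall lower than $b$ barely deflects the iterates. The first wall that reaches height $b$ cannot be crossed, and it sweeps them to the entrance of a small copy of the whole arrangement.

Fix $n\ge3$ and an integer $K\ge17$, and put
\[
N=K^n,\qquad r=\frac1{4K},\qquad \omega=\frac r{4N},\qquad \delta=\frac{r\omega}4 .
\]
Note that $Nr^2>1$. List the tuples $(i_0,\ldots,i_{n-1})\in\{0,\ldots,K-1\}^n$ in lexicographic order. For the $j$th tuple, $1\le j\le N$, define
\[
p^j=\one-4r(i_1,\ldots,i_{n-1}),\qquad \tau_j=(4i_0+1)r,\qquad t_j=\tau_j-r+3j\omega,
\]
\[
\alpha_j=\frac{j-1}N,\qquad A_j(z,t)=\frac{(z-p^j,\ t-\tau_j)}r .
\]
Then $4r\one\le p^j\le\one$, $t_j\ge3\omega$ and $t_j+3\omega\le\tau_j\le1-3r$. We shall use the sets
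\[
R=[-1,2]^{n-1}\times[0,1],\qquad E=(-\omega,\omega)^{n-1}\times(0,\omega),
\]
\[
Z=\{z\ge-\tfrac12\one,\ t\le\omega\}\cup\{z\ge2\cdot\one\}.
\]
Observe that $E\subset R\cap Z$ and $A_j^{-1}(R)\subset R$.

The path of the $j$th corner is a $C^\infty$ curve $\gamma^j:\R\to\R^{n-1}$ with
\[
\gamma^j(t)=\left\{\begin{array}{ll}
-\frac12\one&\mbox{if } t\le t_j,\\[2pt]
p^j&\mbox{if } t_j+\omega\le t\le t_j+2\omega,\\[2pt]
p^j-r\one&\mbox{if } t_j+3\omega\le t\le\tau_j+r,\\[2pt]
2\cdot\one&\mbox{if } t\ge\tau_j+2r,
\end{array}\right.
\]
whose components are monotone on each of the three remaining intervals. Let $\sigma\in C^\infty(\R)$ be nondecreasing, with $\sigma=0$ on $(-\infty,-1]$ and $\sigma=1$ on $[0,\infty)$. Set
\[
\Theta_j=\prod_\nu\sigma\Big(\frac{z_\nu-\gamma^j_\nu(t)}\delta\Big),\quad
V_j=\prod_\nu\sigma\Big(1+\frac{z_\nu-\gamma^j_\nu(t)}\delta\Big),\quad
\chi_j=\sigma\Big(\frac{t-t_j}\omega-2\Big).
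\]
Thus $\Theta_j=1$ if $z\ge\gamma^j(t)$, and
\begin{equation}\label{supp}
\Theta_j(x)>0\ \Longrightarrow\ z>\gamma^j(t)-\delta\one\ \Longrightarrow\ V_j=1\mbox{ near }x.
\end{equation}
Given $a\in(0,1/N]$ and $h:\R^n\to\R$, define $\Phi_a(h)=h_1$, where $h_{N+1}=1$ and, for $j=N,\ldots,1$,
\begin{equation}\label{rec}
h_j=(1-V_j)h_{j+1}+V_jw_j,\qquad w_j=\alpha_j+a\big[1-\Theta_j+\chi_j\Theta_j\cdot(h\circ A_j)\big].
\end{equation}

Let $\mu=\max_{j,t}\|(\gamma^j)'(t)\|_\infty$ and $\cK=\{(z,t):z\ge\mu|t|\one\}$. Each $z_\nu-\gamma_\nu^j(t)$, and hence each $\Theta_j$ and $V_j$, is nondecreasing along all directions in the cone $\cK$. Let $\cM$ be the set of continuous functions $h:\R^n\to[0,1]$ that vanish on $Z$ and are nonincreasing along all directions in $\cK$. Our first lemma says that these properties are preserved by \eqref{rec}.

\begin{lemma}\label{inv}
If $h\in\cM$, then $\alpha_j\le w_j\le\alpha_j+a\le h_{j+1}\le1$ for all $j$, and $\Phi_a(h)\in\cM$.
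\end{lemma}

\begin{proof}
The inequalities, and $0\le h_1\le 1$, follow by downward induction because $\alpha_j+a\le j/N$.

If $t\le t_j+\omega$, then $\chi_j=0$. If $t_j+\omega\le t\le t_j+2\omega$ and $\Theta_j(x)>0$, then $z>p^j-\delta\one$ and $t\le\tau_j$, so $A_j(x)\in Z$. Therefore
\[
w_j=\left\{\begin{array}{ll}
\alpha_j+a-a\Theta_j&\mbox{if } t\le t_j+2\omega,\\
\alpha_j+a-a\Theta_j\cdot(1-h\circ A_j)&\mbox{if } t\ge t_j+2\omega.
\end{array}\right.
\]
Both expressions are nonincreasing along $\cK$, and hence so is $w_j$. Since $V_j$ is nondecreasing along $\cK$ and $w_j\le\alpha_j+a\le h_{j+1}$, downward induction shows that each $h_j$ is nonincreasing along $\cK$.

On $Z$ we have $\Theta_1=V_1=1$, so $h_1=a\chi_1\cdot(h\circ A_1)$. This vanishes because $\chi_1=0$ for $t\le\omega$ and $A_1$ maps $\{z\ge2\cdot\one\}$ into itself.
\end{proof}

Let $\ba=(a_1,a_2,\ldots)$ be a sequence in $(0,1/N]$. Write $\ba'=(a_2,a_3,\ldots)$ and $\pi_q=a_1\cdots a_q$, with $\pi_0=1$. The constraint functions are obtained by iterating $\Phi$.

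\begin{proposition}\label{smooth}
The uniform limit $g_\ba=\lim_{q\to\infty}\Phi_{a_1}\circ\cdots\circ\Phi_{a_q}(0)$ exists, belongs to $\cM$, and satisfies $g_\ba=\Phi_{a_1}(g_{\ba'})$. Moreover:
\begin{itemize}
\item[\rm(i)] $g_\ba$ is $C^2$, with first and second derivatives bounded uniformly in $x$ and $\ba$. If $\sum_q\pi_qr^{-sq}<\infty$, then $g_\ba\in\sC^s$.
\item[\rm(ii)] With $a=a_1$ and $h=g_{\ba'}$ in \eqref{rec}, we have $g_\ba=h_j$ on
\[
\Omega_j=\{t\ge t_j-\omega,\ z\le p^j+2r\one\}.
\]
\item[\rm(iii)] $g_\ba=\alpha_j+a_1\,g_{\ba'}\circ A_j$ on $A_j^{-1}(R)$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\psi_a=\Phi_a(0)$. Unrolling \eqref{rec} gives $\Phi_a(h)=\psi_a+aSh$, where
\[
Sh=\sum_j\varphi_j\cdot(h\circ A_j),\qquad \varphi_j=\chi_j\Theta_jV_j\prod_{i<j}(1-V_i).
\]
Here $\varphi_j\ge0$ and $\sum_j\varphi_j\le1$, so $S$ does not increase the supremum norm. Hence the limit exists and equals
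\begin{equation}\label{series}
g_\ba=\sum_{q\ge0}\pi_q\,S^q\psi_{a_{q+1}} .
\end{equation}
This gives $g_\ba=\Phi_{a_1}(g_{\ba'})$, and Lemma \ref{inv} gives $g_\ba\in\cM$.

(i) The functions $\varphi_j$ and $\psi_a$ are $C^\infty$, and each of their derivatives is bounded uniformly in $x$ and $a$. Let $m_d(q)$ be the supremum, over $x$ and $a$, of the absolute values of the $d$th order partial derivatives of $S^q\psi_a$. Then $m_0(q)\le1$, and Leibniz's rule yields
\[
m_d(q+1)\le r^{-d}m_d(q)+C_d\sum_{d'<d}m_{d'}(q).
\]
If $m_{d'}(q)=O(r^{-d'q})$ for all $d'<d$, then $r^{dq}m_d(q)$ increases by at most $O(r^q)$ from $q$ to $q+1$, and so it is bounded. By induction, $m_d(q)=O(r^{-dq})$ for all $d$. The $\beta$-H\"older constant of a $d$th derivative of $S^q\psi_a$ is then $O(m_d(q)^{1-\beta}m_{d+1}(q)^\beta)=O(r^{-(d+\beta)q})$. Both assertions follow from \eqref{series}, since $\pi_qr^{-2q}\le(Nr^2)^{-q}$.

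(ii) Let $i<j$ and $t\ge t_j-\omega$. If $\tau_i<\tau_j$, then $t\ge\tau_i+2r$, so $\gamma^i(t)=2\cdot\one$. If $\tau_i=\tau_j$, then $t\ge t_i+2\omega$, so $\gamma^i(t)\ge p^i-r\one$, and the lexicographic order gives $p^i_\nu\ge p^j_\nu+4r$ for some $\nu$. In both cases $\gamma^i_\nu(t)\ge p^j_\nu+3r$ for some $\nu$. As $2\delta\le r$, it follows that $V_i=0$ on $\Omega_j$ for all $i<j$, which proves (ii).

(iii) The set $A_j^{-1}(R)$ lies in $\Omega_j$, and $\Theta_j=V_j=\chi_j=1$ on it.
\end{proof}

The relevant right-hand sides are described by
\[
B_0(\ba)=[0,1],\qquad B_{q+1}(\ba)=\bigcup_{j=1}^N\big(\alpha_j+a_1B_q(\ba')\big),\qquad B(\ba)=\bigcap_{q\ge0}B_q(\ba).
\]
The set $B_q(\ba)$ consists of $N^q$ intervals of length $\pi_q$ with disjoint interiors.

\section{Lower bounds for the SCP methods}\label{lower}

In this section we follow the iterates through the construction. We first fix some constants, none of which depends on $\ba$.

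With $a=a_1$ and $h=g_{\ba'}$, let $\hat g_j$ be the function $h_1$ obtained when $h_j$ is replaced by the constant $\alpha_j$ and \eqref{rec} is applied to the indices below $j$. Lemma \ref{inv} gives $\hat g_j\le\alpha_j$. By Proposition \ref{smooth}(i), there is $\Lambda\ge1$ that bounds $\|\nabla g_\ba\|$, $\|\nabla^2g_\ba\|$ and $\|\nabla^2\hat g_j\|$ on $\R^n$ for all $\ba$ and $j$. Evaluating $\hat g_j$ at $x+\nabla\hat g_j(x)/\Lambda$ gives the standard inequality
\begin{equation}\label{glaeser}
\|\nabla\hat g_j(x)\|^2\le2\Lambda(\alpha_j-\hat g_j(x)).
\end{equation}
Monotonicity along $\cK$ gives $\nabla_zg_\ba\le0$ and $|\partial_tg_\ba|\le\mu\|\nabla_zg_\ba\|_1$. Hence $|\partial_tg_\ba|\le(1-2\theta)\|\nabla g_\ba\|$ for some $\theta\in(0,1/2)$ depending only on $\mu$ and $n$. Put $\eta=\theta\delta/4$, and choose $L_0$ such that
\[
L_0\ge\Lambda/\eta^2,\qquad 2(\Lambda^2/L_0^2+2/L_0)^{1/2}\le\delta .
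\]

Let $g=g_\ba$, $b\in[0,1]$ and $l\ge L_0$. We call a sequence $x^k=(z^k,t^k)$ \emph{admissible for $(\ba,b,l)$} if $x^0\in E$ and, whenever $x^k\in R$, we have $g(x^k)<b$ and
\begin{equation}\label{step}
x^{k+1}=x^k-\nabla g(x^k)/l_g^k+\rho_ke^k\quad\mbox{with}\quad l_g^k\ge l,\quad\|e^k\|=1,\quad\|e^k-e_n\|\le\eta,
\end{equation}
where $\rho_k$ is given by \eqref{rho}. Since $\|\nabla g(x^k)\|\le l_g^k\rho_k$, every such step satisfies
\begin{equation}\label{f1}
\|x^{k+1}-x^k\|\le2\rho_k\le\delta,\qquad t^{k+1}-t^k\ge(2\theta-\eta)\rho_k\ge\theta\rho_k,
\end{equation}
\begin{equation}\label{f2}
-\eta\rho_k\le z_\nu^{k+1}-z_\nu^k\le\eta\rho_k+|\partial_\nu g(x^k)|/l_g^k .
\end{equation}

The next lemma shows that the value of $b$ selects the copy which the sequence enters.

\begin{lemma}\label{pass}
Let $\{x^k\}$ be admissible for $(\ba,b,l)$, where $\alpha_j\le b\le\alpha_j+a_1$. Let $k_*\le\infty$ be the first index with $t^{k_*}>\tau_j$. Then $x^k\in R$ for all $k<k_*$, and $k_*\ge rl/\Lambda$. If $k_*$ is finite, then $A_j(x^{k_*})\in E$.
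\end{lemma}

\begin{proof}
Where $\Theta_j=0$ we have $h_j\ge\alpha_j+a_1\ge b$ by Lemma \ref{inv}. Proposition \ref{smooth}(ii) therefore gives
\begin{equation}\label{inside}
x\in\Omega_j,\ g(x)<b\quad\Longrightarrow\quad\Theta_j(x)>0 .
\end{equation}
We prove by induction that, for all finite $k\le k_*$,
\begin{equation}\label{I}
0<t^k\le\tau_j+\delta,\qquad -r\one<z^k\le p^j+2\delta\one,
\end{equation}
\begin{equation}\label{II}
z^k\ge p^j-2\delta\one\quad\mbox{if } t^k\ge t_j+\omega .
\end{equation}
Note that \eqref{I} implies $x^k\in R$. Both statements hold for $k=0$. Suppose that they hold up to some $k<k_*$. By \eqref{f1} we have $0<t^{k+1}\le\tau_j+\delta\le1$, and so
\begin{equation}\label{drift}
\eta\sum_{i\le k}\rho_i\le\eta/\theta=\delta/4 .
\end{equation}
We claim that, for all $i\le k$ and all $\nu$,
\begin{equation}\label{claim}
z^i_\nu\ge p^j_\nu\quad\Longrightarrow\quad|\partial_\nu g(x^i)|\le\eta\,l_g^i\rho_i .
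\end{equation}

Case 1): $t^i<t_j$. Near $x^i$ we have $\Theta_j=V_j=1$ and $\chi_j=0$, so $h_j=\alpha_j$ and $g=\hat g_j$ there. By \eqref{glaeser} and \eqref{rho},
\[
\|\nabla g(x^i)\|^2\le2\Lambda(b-g(x^i))\le\Lambda l_g^i\rho_i^2\le(\eta\,l_g^i\rho_i)^2 .
\]

Case 2): $t^i\ge t_j$. By \eqref{I}, $x^i$ is interior to $\Omega_j$. By \eqref{inside} and \eqref{supp}, $g=w_j$ near $x^i$. If $t^i<t_j+\omega$, then $\chi_j$ vanishes near $x^i$. Otherwise \eqref{II} and $t^i\le\tau_j$ place $A_j(x^i)$ in the interior of $Z$, and $g_{\ba'}\circ A_j$ vanishes near $x^i$. Either way, $g=\alpha_j+a_1(1-\Theta_j)$ near $x^i$. Since $\gamma^j(t^i)\le p^j$ and $\sigma'=0$ on $[0,\infty)$, we get $\partial_\nu g(x^i)=0$ when $z^i_\nu\ge p^j_\nu$. This proves \eqref{claim}.

Fix $\nu$. Let $i\le k$ be the last index with $z_\nu^i<p^j_\nu$, which exists because $z^0<p^j$. Then $z_\nu^{i+1}\le p^j_\nu+\delta$. By \eqref{f2}, \eqref{claim} and \eqref{drift}, the later steps add at most $\delta/2$ in total, so $z_\nu^{k+1}\le p^j_\nu+2\delta$. Also $z_\nu^{k+1}\ge-\omega-\delta/4>-r$ by \eqref{f2} and \eqref{drift}. Thus \eqref{I} holds for $k+1$.

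Suppose that $t^{k+1}\ge t_j+\omega$, and let $i\le k+1$ be the first index with $t^i\ge t_j+\omega$. As $\delta<\omega$, we have $\gamma^j(t^i)=p^j$. By \eqref{I}, $x^i\in R\cap\Omega_j$, so \eqref{inside} and \eqref{supp} give $z^i>p^j-\delta\one$. The later steps decrease each component by at most $\delta/4$ in total. Thus \eqref{II} holds for $k+1$, and the induction is complete.

If $k_*=\infty$, nothing remains to be proved. Otherwise \eqref{I}, \eqref{II} and $4\delta=r\omega$ give $A_j(x^{k_*})\in E$. Summing \eqref{f2} for $\nu=1$, we obtain
\[
4r-2\delta-\omega\le z_1^{k_*}-z_1^0\le\delta/4+k_*\Lambda/l,
\]
and hence $k_*\ge rl/\Lambda$.
\end{proof}

By self-similarity, the lemma can be applied at every scale.

\begin{proposition}\label{trap}
Let $\{x^k\}$ be admissible for $(\ba,b,l)$.
\begin{itemize}
\item[\rm(i)] If $b\in B_{q+1}(\ba)$ with $q\ge0$, then $x^k\in R$ for all $k<r^{2q}/\pi_q$.
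\item[\rm(ii)] If $b\in B(\ba)$, then $\{x^k\}$ stays in $R$ and converges, and $\rho_k\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $rl/\Lambda\ge r/\eta^2\ge1$, it suffices to prove the assertion for all $k<(rl/\Lambda)r^{2q}/\pi_q$. We do so by induction on $q$, for all $(\ba,b,l)$ at once. The case $q=0$ is contained in Lemma \ref{pass}.

Let $q\ge1$ and write $b=\alpha_j+a_1b'$ with $b'\in B_q(\ba')$. If $k_*=\infty$ in Lemma \ref{pass}, we are done. Otherwise put $y^i=A_j(x^{k_*+i})$, so that $y^0\in E$. If $y^i\in R$ and $k=k_*+i$, then $x^k\in A_j^{-1}(R)\subset R$. Proposition \ref{smooth}(iii) and continuity of the gradients give
\[
b-g_\ba(x^k)=a_1(b'-g_{\ba'}(y^i)),\qquad \nabla g_\ba(x^k)=(a_1/r)\nabla g_{\ba'}(y^i).
\]
Dividing \eqref{step} and \eqref{rho} by $r$ yields the same relations for $y^i$, $g_{\ba'}$ and $b'$, with parameter $l_g^kr^2/a_1$ and radius $\rho_k/r$. As $r^2/a_1>1$, the sequence $\{y^i\}$ is admissible for $(\ba',b',lr^2/a_1)$. By the induction hypothesis, $y^i\in R$ for all $i<(rl/\Lambda)r^{2q}/\pi_q$. Hence $x^{k_*+i}\in R$ for these $i$, while the earlier iterates lie in $R$ by Lemma \ref{pass}.

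(ii) Since $r^{2q}/\pi_q\ge(Nr^2)^q\to\infty$, all iterates lie in $R$. Then \eqref{f1} gives $\sum_k\rho_k\le1/\theta$ and $\sum_k\|x^{k+1}-x^k\|\le2/\theta$.
\end{proof}

Given $0<\ell\le L$, an \emph{$(\ell,L)$-sequence} is any sequence generated by \eqref{sub} with $l_f^k\in[0,L]$ and $l_g^k\in[\ell,L]$ for all $k$. We say that it \emph{jams} if it converges to a point $x^*$ with $g(x^*)=b$ and $\nabla g(x^*)=0$, and there is a feasible ray $x^*+\R_+d$ with $\nabla f(x^*)^Td<0$. Such a point is neither a KKT point nor a local minimizer. We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge3$ and $0<\ell\le L$. In each case below there are a $C^2$ function $g:\R^n\to[0,1]$ with $\ell$-Lipschitz gradient, and nonempty open sets $U$ and $W$ on which $g$ vanishes, with the following properties. Let $x^0\in U$, $\bar x\in W$ and $f(x)=\frac12\|x-\bar x\|^2$. For each $b\in(0,1]$, take any $(\ell,L)$-sequence starting at $x^0$. Then $\bar x$ is the only KKT point of \eqref{P} for each such $b$, and:
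\begin{itemize}
\item[\rm(i)] Given $2\le s<n$, we have $g\in\sC^s$, and the sequence jams for every $b\in(0,1]$.
\item[\rm(ii)] Given $s\ge n$ and $\zeta>0$, we have $g\in\sC^s$, and the sequence jams for all $b$ in a set of Hausdorff dimension at least $n/s-\zeta$. Moreover, there is $c>0$ such that, for every $k\ge1$, $T_1(b)>k$ on a set of measure at least
\[
c\,k^{-\frac{s-n}{s-2}-\zeta}.
\]
\item[\rm(iii)] We have $g\in C^\infty$, and $T_1$ is bounded below by a measurable function of $b$ whose integral over $(0,1]$ is infinite.
\end{itemize}
\end{theorem}

\begin{proof}
We specify $K$ and $\ba$ at the end. Assume first that $\ell\ge L_0$. Take
\[
g=g_\ba,\qquad U=E,\qquad W=(3,4)^{n-1}\times(2C_1/\eta,\infty),\qquad C_1=6\sqrt n+L.
\]
Both sets lie in $Z$, and $\nabla g$ is $\Lambda$-Lipschitz with $\Lambda<\ell$. Write $\bar x=(\bar z,\bar t)$.

At a KKT point we have $\bar x-x=\lambda\nabla g(x)$ with $\lambda\ge0$. Since $\nabla_zg\le0$, this forces $z\ge\bar z>2\cdot\one$. Then $\nabla g(x)=0$ and $x=\bar x$. Conversely, $\bar x$ is feasible and minimizes $f$. We also have
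\begin{equation}\label{resR}
\partial_1f(x)+\lambda\partial_1g(x)\le z_1-\bar z_1<-1\qquad\forall x\in R,\ \lambda\ge0 .
\end{equation}
So at each feasible point of $R$ the residual exceeds $1$, and the first coordinate direction spans a feasible ray of descent.

We next check that an $(\ell,L)$-sequence is admissible for $(\ba,b,L_0)$. We have $g(x^0)=0<b$ and
\[
g(x^{k+1})\le b-\tfrac12(l_g^k-\Lambda)\|x^{k+1}-x^k\|^2.
\]
Thus either $x^{k+1}=x^k$ or $g(x^{k+1})<b$, and all iterates are strictly feasible. Let $x^k\in R$. The negative gradient of the objective of \eqref{sub} at $x^{k+1}$ is $\xi=\bar x-x^k-l_f^k(x^{k+1}-x^k)$. Both iterates lie in a ball of radius $\rho_k\le\delta/2$, so $\|\xi-\bar te_n\|\le C_1$. Hence $\xi\ne0$, and $e^k=\xi/\|\xi\|$ satisfies $\|e^k-e_n\|\le2C_1/\bar t\le\eta$. By optimality, $\xi$ is an outer normal to the ball at $x^{k+1}$. This is \eqref{step}.

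Proposition \ref{trap}(ii), together with \eqref{rho}, $l_g^k\le L$ and \eqref{resR}, now shows that the sequence jams for every $b\in B(\ba)\setminus\{0\}$. Proposition \ref{trap}(i) and \eqref{resR} show that, for every $q\ge0$,
\begin{equation}\label{tail}
T_1(b)\ge r^{2q}/\pi_q\quad\mbox{on } B_{q+1}(\ba)\setminus\{0\},\qquad |B_{q+1}(\ba)|=N^{q+1}\pi_{q+1}.
\end{equation}

If $\ell<L_0$, put $\kappa=(L_0/\ell)^{1/2}>1$ and use $g_\ba(x/\kappa)$, $\kappa U$ and $\kappa W$ instead. In the variable $x/\kappa$, subproblem \eqref{sub} becomes the one just considered, with $l_g^k$ replaced by $\kappa^2l_g^k\ge L_0$. The left side of \eqref{resR} is then less than $-\kappa$ on $\kappa R$. So the same conclusions hold.

It remains to choose the parameters. Let $D=\log N/\log(1/r)$. Then $2<D<n$, and $D\to n$ as $K\to\infty$.

(i) Choose $K$ with $D>s$, and let $a_q=1/N=r^D$ for all $q$. Then $g\in\sC^s$ by Proposition \ref{smooth}(i), and $B(\ba)=[0,1]$.

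(ii) Let $a_q=r^{s'}$ for all $q$, where $s'>s$. Then $a_q<1/N$ and $g\in\sC^s$. The set $B(\ba)$ is the disjoint union of $N$ copies of itself scaled by $r^{s'}$, so its Hausdorff dimension is $D/s'$ \cite{Hu}. Given $k\ge1$, choose $q\ge 1$ with $r^{(2-s')(q-1)}\le k<r^{(2-s')q}$. By \eqref{tail}, $T_1(b)>k$ on a set of measure
\[
r^{(s'-D)(q+1)}\ge r^{2(s'-D)}\,k^{-\frac{s'-D}{s'-2}} .
\]
The assertion follows by taking $s'$ close to $s$ and $K$ large.

(iii) Let $K=17$ and $a_q=1/(Nq)$. Then $\pi_q=N^{-q}/q!$, so $g\in\sC^s$ for every $s$. By \eqref{tail}, for every $q$ the function $T_1$ dominates a step function with integral $Na_{q+1}(Nr^2)^q=(Nr^2)^q/(q+1)$. The supremum of these step functions has infinite integral.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] The theorem covers the exact SCP method with $1\le L_f\le L$ and $\ell\le L_g\le L$. It also covers the method of Hong et al.\ \cite{HYZ} when $f$ is kept exact and $g$ is split into the convex functions $\frac\ell2\|x\|^2$ and $\frac\ell2\|x\|^2-g(x)$. That method then solves \eqref{sub} with $l_f^k=1$ and $l_g^k=\ell$.
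\item[(b)] It covers the variant in \cite{Lu} with any memory length. If $\tau>1$ is the backtracking factor and $c$ the sufficient decrease constant of that method, take $\ell=L_{\min}$ and $L=\max\{L_{\max},\tau(1+c)\}$. Every trial point is then feasible, so $l_g^k$ is never increased, and the decrease test is passed once $l_f^k\ge1+c$.
\item[(c)] The function $g$ depends on $\ell$, but only through a dilation. The proof uses that $l_g^k$ is much larger than the curvature of $g$ along the trajectory. We claim nothing about rules that let $l_g^k$ tend to zero, about methods that change $b$ during the run as in \cite{BDL}, or about perturbing $g$ by nonconstant terms.
\end{itemize}
\end{remark}

\section{Matching upper bounds}\label{upper}

In this section we show that Theorem \ref{main} cannot be improved. We consider the exact SCP method and fix $x^0$, $\eps>0$ and a bounded interval $J\subset(g(x^0),\infty)$. We assume that $\cL=\{x:f(x)\le f(x^0)\}$ is bounded. The iterates are feasible and $\{f(x^k)\}$ is nonincreasing \cite[Theorem 3.5]{Lu}, so they stay in $\cL$. The letters $c$ and $C$ denote positive constants that may depend on $f$, $g$, $L_f$, $L_g$, $x^0$, $J$, $\eps$, $n$ and $s$, but on nothing else. In particular, $\rho_k\le C$ for all $b\in J$ and all $k$.

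We need two known results. The first is due to Bates \cite{Ba}, and the second to Yomdin \cite{Yo} (see also \cite[Chapter 1]{YC}).

\begin{lemma}\label{known}
\begin{itemize}
\item[\rm(i)] The critical values of a function $\R^n\to\R$ of class $\sC^n$ form a set of measure zero.
\item[\rm(ii)] For all $n$ and $d$ there is $C(n,d)$ with the following property. If $P$ is a polynomial on $\R^n$ of degree at most $d$, $Q$ is a cube of side $h$, and $\gamma>0$, then $\{P(x):x\in Q,\ \|\nabla P(x)\|\le\gamma\}$ can be covered by $C(n,d)$ intervals of length $\gamma h$.
\end{itemize}
\end{lemma}

The next lemma bounds the progress of a step from below by the radius of its ball.

\begin{lemma}\label{dec}
If $b\in J$ and $\res(x^k)>\eps$, then $f(x^k)-f(x^{k+1})\ge c\rho_k$.
\end{lemma}

\begin{proof}
We may assume $\rho_k>0$, so that \eqref{sub} has a multiplier $\lambda\ge0$. Put $d=x^{k+1}-x^k$, $H=L_f+\lambda L_g$ and $\Delta=f(x^k)-f(x^{k+1})$. Then $\nabla f(x^k)+\lambda\nabla g(x^k)+Hd=0$. Using this and complementarity, we get
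\[
\Delta\ge-\nabla f(x^k)^Td-\frac{L_f}2\|d\|^2=\lambda(b-g(x^k))+\frac H2\|d\|^2 .
\]
Thus $\eps<\res(x^k)\le\sqrt{2H\Delta}+\Delta$, and so $\Delta\ge\min\{\eps/2,\eps^2/(8H)\}$. If $\lambda>0$, then $\|\nabla g(x^k)+L_gd\|=L_g\rho_k$, whence $\lambda L_g\rho_k=\|\nabla f(x^k)+L_fd\|\le C$. In all cases, therefore, $H\rho_k\le C$, and the assertion follows.
\end{proof}

\begin{theorem}\label{up}
Under the assumptions of this section, the following hold for the exact SCP method.
\begin{itemize}
\item[\rm(i)] If $g\in\sC^s$ with $s\ge\max\{n,2\}$, then the set of $b\in J$ for which some accumulation point is not a KKT point has measure zero and Hausdorff dimension at most $n/s$.
\item[\rm(ii)] If $g\in\sC^s$ with $s>n\ge3$, then
\[
|\{b\in J:T_\eps(b)>k\}|\le C\,k^{-\frac{s-n}{s-2}}\qquad\forall k\ge1.
\]
\item[\rm(iii)] If $g$ is real analytic, then $\int_JT_\eps(b)\,db<\infty$.
\end{itemize}
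\end{theorem}

\begin{proof}
Let $g\in\sC^s$ with $s\ge2$. For $h\in\{1,\frac12,\frac14,\ldots\}$, consider the closed cubes of the grid of side $h$ that meet $\cL$. There are at most $Ch^{-n}$ of them. For such a cube $Q$, let $Y_Q$ be the set of $b$ for which some $x\in Q$ satisfies
\[
\|\nabla g(x)\|\le L_gh^{s-1},\qquad 0\le b-g(x)\le L_gh^s .
\]
By \eqref{rho} and $2s-2\ge s$,
\begin{equation}\label{small}
x^k\in Q,\ \rho_k\le h^{s-1}\quad\Longrightarrow\quad b\in Y_Q.
\end{equation}
The Taylor polynomial $P$ of $g$ of degree $\lceil s\rceil-1$ at the center of $Q$ satisfies $|g-P|\le Ch^s$ and $\|\nabla g-\nabla P\|\le Ch^{s-1}$ on $Q$. By Lemma \ref{known}(ii), $Y_Q$ is covered by $C$ intervals of length $h^s$. If $n_h(b)$ is the number of cubes of side $h$ with $b\in Y_Q$, then
\begin{equation}\label{nh}
\int n_h(b)\,db\le Ch^{s-n}.
\end{equation}

(i) Let $\cV=\{g(x):x\in\cL,\ \nabla g(x)=0\}$. If $b\notin\cV$, then MFCQ holds at every accumulation point, which is then a KKT point by \cite[Theorem 3.5 and Proposition 3.7]{Lu}. Lemma \ref{known}(i) gives $|\cV|=0$. For every $h$, the set $\cV$ lies in $\bigcup_QY_Q$, so it is covered by $Ch^{-n}$ intervals of length $h^s$. Its dimension is therefore at most $n/s$.

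(ii) Fix a dyadic $h_0\le1$. By \eqref{nh}, $n_{h_0}(b)=0$ outside a set of measure at most $Ch_0^{s-n}$. Let $b\in J$ satisfy $n_{h_0}(b)=0$. Then $\rho_i>h_0^{s-1}$ for all $i$ by \eqref{small}. We count the indices $i<T_\eps(b)$.

By Lemma \ref{dec}, at most $C$ of them have $\rho_i>1$. Each of the others satisfies $(h/2)^{s-1}<\rho_i\le h^{s-1}$ for some dyadic $h\in(h_0,1]$, and $x^i$ lies in a cube $Q$ of side $h$ with $b\in Y_Q$. The values of $f$ on $Q$ differ by at most $Ch$. The sequence $\{f(x^i)\}$ never increases, and it drops by at least $ch^{s-1}$ at each such index. Hence at most $1+Ch^{2-s}$ indices correspond to a given pair $(h,Q)$, and
\[
T_\eps(b)\le C+C\sum_{h_0<h\le1}h^{2-s}n_h(b).
\]
By \eqref{nh} and $n\ge3$, the integral of the right side over $J$ is at most $Ch_0^{2-n}$. Markov's inequality now gives
\[
|\{b\in J:T_\eps(b)>k\}|\le Ch_0^{s-n}+Ch_0^{2-n}/k .
\]
Choosing $h_0$ within a factor $2$ of $k^{-1/(s-2)}$ proves (ii).

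(iii) The {\L}ojasiewicz inequality \cite{Lo} states that $\|\nabla g(x)\|\ge c|g(x)-g(y)|^\vartheta$ for all $x$ near a critical point $y$, with some $\vartheta\in[\frac12,1)$. By compactness of $\cL$, the set $\cV_0=\cV\cup\{0\}$ is finite, and $\|\nabla g(x)\|\ge c\,\dist(g(x),\cV_0)^\vartheta$ on $\cL$ for a single such $\vartheta$. Hence \eqref{rho} gives
\[
\dist(b,\cV_0)\le\dist(g(x^k),\cV_0)+b-g(x^k)\le C\rho_k^{1/\vartheta}+C\rho_k^2\le C\rho_k^{1/\vartheta}.
\]
By Lemma \ref{dec}, $T_\eps(b)\le C\,\dist(b,\cV_0)^{-\vartheta}$, which is integrable over $J$.
\end{proof}

\begin{remark}
For $n\le2$, Assumption \ref{A} already provides the smoothness required in Theorem \ref{up}(i). Thus $n=3$ is the smallest dimension in which the failure described in Theorem \ref{main}(i) can occur.
\end{remark}

\end{document}
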